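\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Refutation Be Easier than Recovery?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refutation algorithm certifies that a random instance has no good solution, while a recovery algorithm finds a solution that was planted. We give black-box reductions, with polynomial overhead, that turn the first into the second in planted models with independent Gaussian or Bernoulli observations.

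For any set $K$ of unit vectors, an algorithm that certifies $\sup_{x\in K}\ip{x}{Z}\le c$ for standard Gaussian $Z$, with constant probability, yields an estimator of every $x\in K$ from $\lambda x+Z$ with mean squared error at most $(c+O(1))/\lambda$. The resulting recovery threshold $\lambda\sim c$ cannot be improved in general. We prove analogues for arbitrary planted subgraphs and for models whose edge probabilities are at most a constant times the null density, provided the certified bound beats the planted value by a constant factor. For coloring, ordinary refutation suffices at the price of extra colors. In particular, refuting $1000\,q\log n$-colorability of $G(n,1/2)$ lets us exactly recover a planted $q$-coloring on $O(n\log n)$ vertices. Kothari, Vempala, Wein and Xu had noted that no reduction between these two tasks was known.

A general converse would contradict the conjectured hardness of tensor PCA. On the Boolean cube, however, we show that certifying a linear objective is equivalent to worst-case online prediction. Our method also gives a polynomial-time form of concentration of measure on the cube that holds down to exponentially small probabilities.
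\end{abstract}

\section{Introduction}

Most problems in average-case complexity come in two versions. In \emph{recovery}, a structure such as a clique, a coloring or a rank-one spike is hidden in noise, and we must find it. In \emph{refutation}, the input is pure noise, and we must certify that it contains no such structure. The best known algorithms for the two versions often stop working at nearly the same point, but lower bounds for them are proved separately, one model at a time.

\paragraph{The question.}
Kothari, Vempala, Wein and Xu~\cite{KVWX} study both versions for $q$-coloring of $G(n,1/2)$. They point out that no formal reduction is known in either direction, and their two lower bounds need different constructions. For sparse graphs the two thresholds even appear to differ by a constant factor, with refutation the harder task~\cite{BBKMW}. We ask whether this ordering is forced.

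When the certificate comes from a convex relaxation, one can often recover by solving the same relaxation on the planted instance. A general refutation algorithm has no solution to round, and on a planted instance it just answers MAYBE. It does distinguish planted instances from random ones, but that is too weak to be useful. For example, counting edges detects a planted coloring far into the regime where recovering it is believed to be hard~\cite{KVWX}.

\paragraph{Proof strategy: forecast and repair.}
We edit the planted instance $Y$ until the refutation algorithm answers NO on the edited instance $W$. By soundness, $W$ no longer contains the planted structure, so the edits must have hit it. If the edits were also economical, then they reveal where it was.

To make economical edits, we read $Y$ one bit at a time. Before each bit we forecast its probability of being $1$, and afterwards we change it just enough to cancel the bias that we forecast. The forecasts can be chosen to meet two requirements at once, whatever the input is: the edited string ends up refuted, and the forecasts are calibrated. Soundness then forces the forecasts away from the null probability, and calibration says that they depart from it in the right direction. The forecasts are our estimate of the planted signal.

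\paragraph{Summary of results.}
The reductions use the refutation algorithm only as an oracle.
\begin{itemize}
\item In every Gaussian additive model with signals of unit norm, certifying the bound $c\to\infty$ with constant probability gives weak recovery at signal strength $(1+\epsilon)c$, and vanishing error at strength $\omega(c)$ (Theorem~\ref{thm:gauss}).
\item For arbitrary planted subgraphs, and for Bernoulli models whose means are at most a constant times the null mean, any certificate that beats the planted value by a constant factor gives partial recovery, under a mild lower bound on the size of the signal (Theorems~\ref{thm:ratio} and~\ref{thm:subgraph}).
\item Refuting colorability of $G(n,1/2)$ gives exact recovery of a planted coloring, with logarithmic losses in the numbers of colors and vertices (Theorem~\ref{thm:dense}). At constant average degree, refuting $(q+3)$-colorability gives weak recovery of a planted $q$-coloring at the same degree (Theorem~\ref{thm:sparse}).
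\item If tensor PCA is as hard as conjectured, there is no general reduction in the other direction (Proposition~\ref{prop:converse}). On $\{\pm1\}^N$, certification is instead equivalent to online prediction of worst-case strings, up to an additive $O(\sqrt N)$ and an exponentially small soundness error (Theorem~\ref{thm:predict}).
\end{itemize}
Thus, in these models, hardness of recovery implies hardness of refutation, and there is no need to design a quiet planted distribution.

\section{Results}

\begin{definition}[Certification]
A randomized algorithm $\A$ with outputs NO and MAYBE \emph{certifies} a statement about its input, with \emph{success probability} $\alpha$ under a distribution $\QQ$, if it never outputs NO on an input that violates the statement, and it outputs NO with probability at least $\alpha$ on an input drawn from $\QQ$. To \emph{refute} a property is to certify its negation.
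\end{definition}

An algorithm is \emph{efficient given $\A$} if it is randomized and runs in time polynomial in the input length and $1/\alpha$, where a call to $\A$ or an operation on real numbers costs one step. It is given the numerical parameters of the model, but needs no prior and no description of the set of signals. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $C$ denotes an absolute constant, and
\[ L=\log(e/\alpha). \]
For binary inputs the null distribution is $\QQ=\Ber(p)^N$ with $0<p\le1/2$, and $Y-p$ means that $p$ is subtracted from every entry.

\subsection{General planted models}

\subsubsection{Gaussian observations}

\begin{theorem}[Gaussian models]\label{thm:gauss}
Let $K$ be a subset of the unit ball of $\RR^N$ and let $c\ge0$. Suppose $\A$ certifies $\sup_{x\in K}\ip{x}{Z}\le c$ with success probability $\alpha$ under $Z\sim\mathcal N(0,I_N)$. For every $\lambda>0$ there is an estimator $\hat x$, running in time $\mathrm{poly}(N,\lambda,1/\alpha)$ given $\A$, such that
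\[ \E\|\hat x(\lambda x+Z)-x\|^2\le\frac{c+C\sqrt L}{\lambda}\qquad\text{for all }x\in K. \]
\end{theorem}

This covers spiked Wigner matrices with any constraint on the spike, tensor PCA and planted submatrices. For unit vectors the trivial estimator $0$ has error $1$. So if $c=\omega(\sqrt L)$, the theorem beats the trivial estimator by a constant as soon as $\lambda\ge(1+\epsilon)c$. We call this \emph{weak recovery}.

\begin{remark}[The threshold is sharp]
Let $K$ be the standard basis. Inspecting the largest coordinate certifies $c=\sqrt{2\log N}$ with probability $1-o(1)$. Take $x$ uniform in $K$ and $\lambda=(1-\epsilon)c$. The posterior weight of index $i$ given $Y=\lambda x+Z$ is proportional to $e^{\lambda Y_i}$. With high probability some wrong coordinate exceeds the true one by $\epsilon c/2$, so the weight of the true index tends to $0$. The minimum mean squared error is one minus the expectation of this weight. Hence weak recovery is impossible, whatever the running time.
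\end{remark}

\subsubsection{Bernoulli observations}

For $x\in\RR^N$ with $p+x\in[0,1]^N$, let $\PP_x$ be the law of independent bits with means $p+x_i$. The planted value of the objective $\ip{x}{Y-p}$, meaning its mean under $\PP_x$, is $\|x\|^2$.

\begin{theorem}[Bounded density ratio]\label{thm:ratio}
Fix $B>0$ and $\epsilon\in(0,1)$. Let $K$ be a set of such vectors, all with $\|x\|=R$ and $\|x\|_\infty\le Bp$, where $R^2/(pL)\to\infty$. Suppose $\A$ certifies $\sup_{x\in K}\ip{x}{Y-p}\le(1-\epsilon)R^2$ with success probability $\alpha$. Then some estimator $\hat x$, efficient given $\A$, satisfies
\[ \E_{\PP_x}\|\hat x-x\|^2\le\Big(1-\frac{\epsilon^2}{(1+B)^2}+o(1)\Big)R^2\qquad\text{for all }x\in K. \]
\end{theorem}

Examples include stochastic block models of constant average degree and planted dense subgraphs with a bounded density ratio. Recovery takes place at the same $N$ and $p$ as refutation. The next theorem allows an unbounded ratio. We identify binary strings with sets.

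\begin{theorem}[Planted subgraphs]\label{thm:subgraph}
Let $\mathcal F$ be any family of $k$-element subsets of $[N]$, and let $\gamma\in(0,1)$. Suppose $\A$ certifies $\max_{S\in\mathcal F}|S\cap Y|\le\gamma^3k$ with success probability $\alpha$. There is an algorithm, running in time $\mathrm{poly}(N,1/\alpha,1/\gamma)$ given $\A$, with the following guarantee. For every $S\in\mathcal F$, on input the union of $S$ and a sample from $\QQ$, it outputs a set $\hat S$ with
\[ \E|S\setminus\hat S|\le\gamma k+1,\qquad \E|\hat S\setminus S|\le\frac{2\gamma k+38L}{(1-\gamma)^2}. \]
\end{theorem}

Suppose $k=\omega(L)$. For any fixed $\gamma<1$ we get, in expectation, a list of $O(k)$ elements that contains a constant fraction of $S$. For $\gamma\to0$ we recover $S$ with $o(k)$ errors.

\paragraph{Earlier reductions.}
For convex relaxations, bounds on estimation error in terms of Gaussian width are standard; see Chandrasekaran and Jordan~\cite{CJ}. Theorem~\ref{thm:gauss} gives a bound of this kind for an arbitrary certification algorithm. The closest black-box results that we know are those of Vadhan~\cite{Vad} and of Kothari and Livni~\cite{KL}, who turn refutation of random labels into learning by a hybrid argument and boosting. Their reductions increase the sample size polynomially, a loss as large as the statistical--computational gaps considered here.

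There are also connections for particular problems. Bresler and Jiang~\cite{BJ} use a reduction from recovery to locate the statistical limit for refuting dense subgraphs. Hirahara and Shimizu~\cite{HS} prove equivalences among many forms of the planted clique conjecture. Anderson, Manohar and Xu~\cite{AMX} give a common framework for search and refutation in random and semirandom constraint satisfaction.

\subsection{Coloring}

The theorems above need a margin in the objective, and a refutation of colorability has none: it promises only one monochromatic edge. We use extra colors in place of a margin.

Following~\cite{KVWX}, we describe a planted coloring through its complement. In $\MC(n,q)$, each of $n$ vertices receives an independent uniform label in $[q]$. Each label class is a clique, and all other pairs are edges independently with probability $1/2$.

\begin{theorem}[Dense coloring]\label{thm:dense}
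Let $q=q_n\ge1$. Suppose $\A$ refutes $\lceil1000\,q\log n\rceil$-colorability of $G(n,1/2)$ with success probability $1/2$. Then some algorithm, efficient given $\A$, exactly recovers the planted partition of $\MC(\lceil30\,n\log n\rceil,q)$ with probability $1-o(1)$.
\end{theorem}

In the sparse model the labels $\sigma_v\in[q]$ are again independent and uniform. Pairs with different labels are edges independently with probability $\frac{q}{q-1}\cdot\frac dn$, and there are no other edges. For $u<v$ put $X_{uv}=\mathbf 1\{\sigma_u=\sigma_v\}-1/q$.

\begin{theorem}[Sparse coloring]\label{thm:sparse}
Fix $q\ge2$ and $d>0$. Suppose $\A$ refutes $(q+3)$-colorability of $G(n,d/n)$ with success probability $1/2$. Then some estimator $\hat X$ for the sparse planted model, efficient given $\A$, satisfies $\E\|\hat X-X\|^2\le(1-\Omega(1))\,\E\|X\|^2$.
\end{theorem}

These reductions are not low-degree polynomials, so they make no claim about the low-degree refutation model of~\cite{KVWX}.

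\subsection{The converse direction}

In tensor PCA one observes $\lambda v^{\otimes3}+Z$, with $v\in\{\pm n^{-1/2}\}^n$ and $Z$ standard Gaussian. Recovery in polynomial time is conjectured to require $\lambda\ge n^{3/4-o(1)}$; see~\cite{HKP}.

\begin{proposition}[No general converse]\label{prop:converse}
Let $K=\{(v,v^{\otimes3})/\sqrt2: v\in\{\pm n^{-1/2}\}^n\}$. If $\lambda\ge3\sqrt{n\log n}$, every $x\in K$ can be recovered exactly from $\lambda x+Z$, in polynomial time and with probability $1-o(1)$. On the other hand, fix $\epsilon\in(0,1/4)$. If a polynomial-time algorithm certifies $\max_{x\in K}\ip{x}{Z}\le n^{3/4-\epsilon}$ with success probability $1/2$, then tensor PCA at $\lambda=n^{3/4-\epsilon/2}$ can be solved in polynomial time with mean squared error $o(1)$.
\end{proposition}

A converse does hold once recovery is replaced by a worst-case task. A \emph{predictor} reads $y\in\{\pm1\}^N$ in order, and makes a randomized guess $s_i\in\{\pm1\}$ before it sees $y_i$. Its \emph{regret} against a set $K\subseteq[-1,1]^N$ is
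\[ \max_{y}\Big(\sup_{x\in K}\ip{x}{y}-\E\ip{s}{y}\Big). \]

\begin{theorem}[Certification and prediction]\label{thm:predict}
Let $\QQ$ be uniform on $\{\pm1\}^N$ with $N\ge2$, let $K\subseteq[-1,1]^N$, and let $c\ge0$.
\begin{itemize}
\item[(a)] If $\A$ certifies $\sup_{x\in K}\ip{x}{y}\le c$ with success probability $\alpha$, then some predictor, efficient given $\A$, has regret at most $c+C\sqrt{NL}$.
\item[(b)] A predictor with regret at most $c$ gives, with polynomial overhead, an algorithm that certifies $\sup_{x\in K}\ip{x}{y}\le c+4\sqrt N$ with success probability $1/2$, except that on each input it may wrongly output NO with probability $2^{-N}$.
\end{itemize}
Part (a) tolerates the same soundness error when $\alpha\ge N^{-O(1)}$ and $N$ is large.
\end{theorem}

Cover~\cite{Cov} showed that without limits on computation, the optimal regret is $\E_\QQ\sup_{x\in K}\ip{x}{y}$. Efficient predictors have been built from optimization oracles and from suitably regular relaxations~\cite{RSS}. Theorem~\ref{thm:predict} says that for efficient predictors, Cover's quantity should be replaced by the best efficiently certifiable bound. The same proof gives the following.

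\begin{theorem}[Efficient concentration of measure]\label{thm:conc}
Suppose $\A$ outputs NO with probability at least $\alpha$ under $\QQ=\Ber(p)^N$. There is a single algorithm, efficient given $\A$, with the following property for every $t>0$. For all $y$ outside a set of $\QQ$-measure at most
\[ \min\big\{e^{-2t^2/N},\ e^{-t^2/(2pN+t)}\big\}, \]
it finds, with probability at least $1-2^{-N}$, a string on which $\A$ has output NO, within Hamming distance $t+C(\sqrt{pNL}+L)$ of $y$.
\end{theorem}

Etesami, Mahloujifar and Mahmoody~\cite{EMM}, building on~\cite{MM}, proved a statement of this type for general product spaces; see~\cite{BEMN} for a Gaussian version. The running time in~\cite{EMM} is polynomial in the reciprocal of the exceptional measure, whereas ours does not depend on it. As a result, certificates for Lipschitz objectives can be amplified. For example, a polynomial-time certificate for the maximum cut of $G(n,d/n)$ that succeeds with probability $n^{-O(1)}$ yields one that is weaker by $\epsilon n$ and succeeds with probability $1-e^{-\Omega(n)}$.

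\section{Forecasting and Repairing}\label{sec:steer}

The construction combines three known ideas. Coupling one coordinate at a time comes from Marton's proof of concentration of measure~\cite{Mar}. Steering toward a set by sampling its conditional probability comes from~\cite{MM,EMM,BEMN}. Choosing forecasts so that a given gambler cannot profit is \emph{defensive forecasting}~\cite{VTS}, which we implement with the two-point randomization of Foster~\cite{Fos}. We apply defensive forecasting to the reciprocal of the conditional probability of the target set. This keeps that probability large enough to estimate, even when the input is very far from $\QQ$.

\subsection{Moving one bit}

For $r\in[0,1]$ write $r(1)=r$ and $r(0)=1-r$. For $\pi\in[0,1]$ and $\nu\in(0,1)$ let
\[ g=g(\pi,\nu)=\min\Big\{\frac\nu\pi,\frac{1-\nu}{1-\pi}\Big\}\in(0,1], \]
where division by zero gives $\infty$. To \emph{move} a bit $y$ from $\pi$ to $\nu$ is to draw $w\sim\Ber(\nu+g\cdot(y-\pi))$. If $y\sim\Ber(\pi)$, then $w\sim\Ber(\nu)$. If $\pi\le\nu$, then $w\ge y$. If $\pi\ge\nu$, then $w\le y$, and a $1$ survives with probability $\nu/\pi$. Moreover,
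\begin{equation}\label{eq:g}
1-g\le\frac{|\pi-p|+|\nu-p|}{p}.
\end{equation}
To see this, write $g=\nu(b)/\pi(b)$ for the appropriate bit $b$, and recall that $p(b)\ge p$. If $\pi(b)\ge p(b)$, then $1-g\le|\pi-\nu|/p(b)$. Otherwise $1-g\le1-\nu(b)/p(b)\le|\nu-p|/p(b)$.

A \emph{bet} is a sequence of efficiently computable functions $t_i(\pi,\nu,y,w)\in[0,3]$, for $i\in[N]$, each of which has mean at most $1$ when $y\sim\Ber(\pi)$ and $w$ is obtained by moving $y$ from $\pi$ to $\nu$. We verify this condition using either Hoeffding's lemma or the bound $\E e^\xi\le e^{\E\xi^2}$, which holds for centered $\xi$ with $|\xi|\le1$.

\subsection{The main lemma}

\begin{lemma}\label{lem:main}
Suppose $\A$ outputs NO with probability at least $\alpha$ under $\QQ$. Let $\delta\in(0,1)$, a closed interval $I\subseteq[0,1]$ and $m\ge1$ bets be given. There is an algorithm, running in time $\mathrm{poly}(N,m,1/\alpha,1/\delta)$ given $\A$, that for $i=1,\dots,N$ chooses $\pi_i\in I$ and $\nu_i\in(0,1)$, then reads $y_i$, and then moves $y_i$ from $\pi_i$ to $\nu_i$ to obtain $W_i$. If the $y_i$ are independent bits with arbitrary means $\theta_i\in I$, then the following hold.
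\begin{itemize}
\item[(i)] With probability at least $1-\delta$, $W$ is an input on which $\A$ outputs NO with probability at least $\alpha\delta/24$. In that case, any statement that $\A$ certifies is true of $W$.
\item[(ii)] Let $h_i^2=1-\sum_b\sqrt{p(b)\nu_i(b)}$ and $H=\sum_ih_i^2$. Then $\E H\le4L$, and $\Pr(H>2L+t)\le e^{-t}+\delta$ for all $t>0$.
\item[(iii)] The average over the $m$ bets of $\prod_it_i(\pi_i,\nu_i,y_i,W_i)$ has expectation at most $4$.
\end{itemize}
\end{lemma}

The algorithm does not know the means $\theta_i$. When $I=[0,1]$, the lemma applies to every fixed string $y$.

\begin{proof}
\emph{Choosing $\nu_i$.} Put $\tau=\alpha\delta/24$. For a string $w$ of length at most $N$, let $f(w)$ be $\tau$ plus the probability that $\A$ outputs NO when $w$ is completed with independent $\Ber(p)$ bits. Then $f(w)=\sum_bp(b)f(wb)$ for strings shorter than $N$, and $f(\emptyset)\ge\alpha+\tau$.

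At step $i$, estimate $f(W_{<i}b)$ for $b=0,1$ by a number $\hat f_b$, equal to $\tau$ plus an empirical frequency. Set
\[ \nu_i(b)=\frac{p(b)\hat f_b}{p(0)\hat f_0+p(1)\hat f_1}. \]
Let $\mathcal E$ be the event that all $2N$ estimates are within a factor $e^{\pm1/(2N)}$ of the truth. Since $f\ge\tau$, Hoeffding's inequality gives $\Pr(\mathcal E^c)\le\delta/(12N)$ with polynomially many samples.

\emph{The potential.} Define
\[ \Lambda_i=\prod_{j\le i}\frac{p(W_j)}{\nu_j(W_j)},\qquad T_i=\sqrt{\Lambda_i}\,\exp\Big(\sum_{j\le i}h_j^2\Big),\qquad \Phi_i=\Lambda_i+T_i+V_i, \]
where $V_i$ is the average over the bets of $\prod_{j\le i}t_j(\pi_j,\nu_j,y_j,W_j)$. So $\Phi_0=3$. At step $i$, each product in $\Phi$ is multiplied by a factor in $[0,2/\tau]$. If $y_i$ had law $\Ber(\pi_i)$, then $W_i$ would have law $\Ber(\nu_i)$, and each factor would have mean at most $1$. Indeed, the mean would be $1$ for $\Lambda$ and $(1-h_i^2)e^{h_i^2}\le1$ for $T$.

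\emph{Choosing $\pi_i$.} Condition on everything up to and including the choice of $\nu_i$. Let $F_b(\pi)$ be the mean of $\Phi_i$ if $\pi_i=\pi$ and $y_i=b$, and let $F=F_1-F_0$. The algorithm can evaluate $F$, and $|F|\le2\Phi_{i-1}/\tau$. By the previous paragraph, $F_0(\pi)+\pi F(\pi)\le\Phi_{i-1}$. The true conditional mean of $\Phi_i$ given $\pi_i$ is therefore
\[ F_0(\pi_i)+\theta_iF(\pi_i)\le\Phi_{i-1}+(\theta_i-\pi_i)F(\pi_i). \]
If $F(\max I)\ge0$, take $\pi_i=\max I$. Otherwise, if $F(\min I)\le0$, take $\pi_i=\min I$. In both cases the last term is nonpositive. In the remaining case, bisection finds $\pi^-<\pi^+$ in $I$ with
\[ F(\pi^-)>0\ge F(\pi^+),\qquad \pi^+-\pi^-\le\frac{\tau}{8N}. \]
Choose $\pi_i\in\{\pi^-,\pi^+\}$ at random so that $\E F(\pi_i)=0$. Then
\[ \E[(\theta_i-\pi_i)F(\pi_i)]=\E[(\pi^--\pi_i)F(\pi_i)]\le\frac{\Phi_{i-1}}{4N}. \]
It follows that $\E\Phi_N\le3e^{1/4}<4$, which proves (iii).

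\emph{The other two conclusions.} On $\mathcal E$, the product $\Lambda_N$ telescopes up to a factor $e$:
\[ \Lambda_N\ge\frac{f(\emptyset)}{e\,f(W)}. \]
If $f(W)<2\tau$, this is at least $12/(e\delta)$. Markov's inequality gives $\Pr(f(W)<2\tau)\le e\delta/3+\delta/12<\delta$, which is (i).

Since $f(W)\le1+\tau$, we also have $\Lambda_N\ge\alpha/e=e^{-L}$ on $\mathcal E$. Hence $\E[e^H\mathbf 1_{\mathcal E}]\le e^{L/2}\,\E T_N\le e^{2L}$, and Markov's inequality gives the tail bound in (ii). Integrating the tail on $\mathcal E$ and using $H\le N$ off it gives $\E H\le2L+1+N\Pr(\mathcal E^c)\le4L$.
\end{proof}

We record three consequences. From now on, ``the past'' at step $i$ includes $\pi_i$ and $\nu_i$ but not $y_i$, and $g_i=g(\pi_i,\nu_i)$. First,
\begin{equation}\label{eq:mean}
\E[W_i\mid\text{past}]=\nu_i+g_i(\theta_i-\pi_i).
\end{equation}
Second, for a single bet, (iii) and Jensen's inequality give
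\begin{equation}\label{eq:jensen}
\E\sum_i\log t_i\le\log4.
\end{equation}
Third, $(\sqrt{\nu_i}-\sqrt p)^2\le2h_i^2$, so $|\nu_i-p|\le\sqrt{8p}\,h_i+2h_i^2$. By (ii) and Cauchy--Schwarz, any random weights $z_i\in[0,z_{\max}]$ satisfy
\begin{equation}\label{eq:nu}
\E\sum_iz_i|\nu_i-p|\le\sqrt{32\,pL\,\E\|z\|^2}+8Lz_{\max}.
\end{equation}

\section{Recovery in General Models}

\subsection{Planted Subgraphs}

\begin{proof}[Proof of Theorem~\ref{thm:subgraph}]
Put $\psi(\pi)=1-p/\pi$. Apply Lemma~\ref{lem:main} with $I=[p,1]$, $\delta=\gamma^2/N$ and the bet $\exp(-\psi\cdot(y-\pi)/2-\psi^2\pi/4)$. Output
\[ \hat S=\{i: y_i=1,\text{ and }\pi_i\ge p/\gamma\text{ or }\nu_i\le\gamma p\}. \]

For $i\in S$, membership in $\hat S$ is determined by the past. If $i\notin\hat S$, then $W_i=1$ with conditional probability $\min\{1,\nu_i/\pi_i\}\ge\gamma^2$. By (i),
\[ \gamma^2\,\E|S\setminus\hat S|\le\E|S\cap W|\le\gamma^3k+\gamma^2, \]
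which is the first bound.

Write $\psi_i=\psi(\pi_i)\in[0,1]$. Since $\psi_i(\pi_i-p)=\psi_i^2\pi_i$, we have $\E\sum_i\psi_i(y_i-\pi_i)\le k-\E\sum_i\psi_i^2\pi_i$. So~\eqref{eq:jensen} gives $\E\sum_i\psi_i^2\pi_i\le2k+6$.

An index $i\notin S$ that meets one of the two conditions enters $\hat S$ with conditional probability $p$. If $\pi_i\ge p/\gamma$, then $p\le\gamma\psi_i^2\pi_i/(1-\gamma)^2$. If $\nu_i\le\gamma p$, then $2h_i^2\ge p(1-\sqrt\gamma)^2$, so $p\le8h_i^2/(1-\gamma)^2$. Summing over $i$ gives $\E|\hat S\setminus S|\le(\gamma(2k+6)+32L)/(1-\gamma)^2$, which implies the second bound.
\end{proof}

\subsection{Bounded Density Ratio}

Let $B,R>0$ be such that $\zeta=(1+B)\sqrt{pL}/R$ is at most $1/2$, and put $\beta=\zeta/((1+B)p)$. Apply Lemma~\ref{lem:main} with $I=[p-Bp,p+Bp]\cap[0,1]$, $\delta=1/N$ and the bet
\[ \exp\big(-\beta(\pi-p)(y-\pi)-\beta^2(\pi-p)^2\pi\big). \]
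This is a valid bet because $\beta|\pi-p|\le1$ on $I$, the only place where it is evaluated. Our estimator is the vector $u$ with entries $u_i=\pi_i-p$.

\begin{proposition}\label{prop:mse}
Let $y\sim\PP_x$, where $\|x\|\le R$ and $\|x\|_\infty\le Bp$. Put $\mu=\E\|u-x\|^2/R^2$ and $\rho=\E\ip{x}{W-p}/R^2$. Then $\mu\le1+22\zeta$, and
\begin{equation}\label{eq:mse}
\mu\le\rho+42\zeta+B\sqrt{\mu(1-\mu+22\zeta)}.
\end{equation}
If $\A$ certifies $\ip{x}{Y-p}\le c$ with $c\ge0$, then $\rho\le c/R^2+\zeta$.
\end{proposition}

\begin{proof}
Let $U^2=\E\|u\|^2$. We have $\E[y_i-\pi_i\mid\text{past}]=x_i-u_i$, as well as $\beta\pi_i\le\zeta$ and $1/\beta\le\zeta R^2$. So~\eqref{eq:jensen} gives
\[ \E\ip{u}{x-u}\ge-\zeta U^2-2\zeta R^2. \]
This implies $U^2/2\le UR+R^2$, and hence $U\le3R$. Therefore $\E\ip{u}{x-u}\ge-11\zeta R^2$. Expanding $x=u+(x-u)$ now gives
\begin{equation}\label{eq:calib}
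U^2\le(1-\mu+22\zeta)R^2,\qquad \E\ip{x}{x-u}\ge(\mu-11\zeta)R^2.
\end{equation}
In particular, $\mu\le1+22\zeta$.

By~\eqref{eq:mean}, \eqref{eq:g} and $|x_i|\le Bp$,
\begin{align*}
x_i\,\E[W_i-p\mid\text{past}]&=x_i(x_i-u_i)-(1-g_i)x_i(x_i-u_i)+x_i(\nu_i-p)\\
&\ge x_i(x_i-u_i)-B|u_i||x_i-u_i|-z_i|\nu_i-p|,
\end{align*}
where $z_i=B|x_i-u_i|+|x_i|$. We have $z_i\le2(1+B)^2p$ and $(\E\|z\|^2)^{1/2}\le4(1+B)R$. By~\eqref{eq:nu}, the expected sum of the terms $z_i|\nu_i-p|$ is at most $(23\zeta+16\zeta^2)R^2\le31\zeta R^2$. Summing over $i$ and applying Cauchy--Schwarz,
\[ \rho R^2\ge\E\ip{x}{x-u}-BUR\sqrt\mu-31\zeta R^2. \]
Together with~\eqref{eq:calib}, this proves~\eqref{eq:mse}. For the last claim, (i) gives $\rho R^2\le c+\|x\|_1/N\le c+Bp\le c+\zeta R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Here $\zeta=o(1)$ and $\rho\le1-\epsilon+o(1)$. Put $\Delta=1-\mu+22\zeta\in[0,1+o(1)]$. By~\eqref{eq:mse},
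\[ \epsilon-o(1)\le\Delta+B\sqrt{\mu\Delta}\le(1+B+o(1))\sqrt\Delta. \]
Hence $\Delta\ge\epsilon^2/(1+B)^2-o(1)$.
\end{proof}

\subsection{Gaussian Models}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
If $\lambda<8\sqrt L$, output $0$. Otherwise we replace each Gaussian coordinate by $r$ bits, where $r$ is a sufficiently large polynomial in $N$, $\lambda$ and $1/\alpha$. For $y\in\{0,1\}^{N\times r}$ let
\[ \Psi(y)_i=\frac{2\sum_jy_{ij}-r+\xi_i}{\sqrt r}, \]
where the $\xi_i$ are independent and uniform on $[-1,1]$. Take $p=1/2$, and for $\|x\|\le1$ put $x'_{ij}=\lambda x_i/(2\sqrt r)$.

We use the classical normal approximation to the binomial. For $\theta\in[1/4,3/4]$, the sum of a $\mathrm{Bin}(r,\theta)$ variable and an independent uniform variable on $[-1/2,1/2]$ is within total variation distance $O(r^{-1/2})$ of $\mathcal N(r\theta,r\theta(1-\theta))$. Consequently, for $y\sim\PP_{x'}$, the law of $\Psi(y)$ is within $O(N\lambda^2/\sqrt r)$ of $\mathcal N(\lambda x,I_N)$. Choose $r\ge\max\{N,\lambda^4\}$ so that this distance is at most $\min\{\alpha/2,1/\lambda\}$.

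The map $\Psi$ can be reversed in distribution without knowing $x$: round to obtain the row sums (clipped to $[0,r]$), and arrange each row uniformly at random. Applied to $\lambda x+Z$, this produces a sample whose law is within $1/\lambda$ of $\PP_{x'}$.

The algorithm $\A\circ\Psi$ has success probability at least $\alpha/2$ on uniform bits. Since $|\ip{x}{\xi}|\le\sqrt r$, it certifies $\ip{x'}{y-1/2}\le\lambda(c+1)/4$ for all $x\in K$. Apply Proposition~\ref{prop:mse} with $R=\lambda/2$ and $B=\lambda/\sqrt r\le1/\lambda$. Here $\zeta\le4\sqrt L/\lambda\le1/2$, so we obtain $\mu\le(c+C\sqrt L)/\lambda$.

Set $\hat x_i=\frac{2}{\lambda\sqrt r}\sum_ju_{ij}$. By Cauchy--Schwarz, $\|\hat x-x\|^2\le\|u-x'\|^2/R^2$. Finally, project $\hat x$ onto the unit ball. This does not increase the squared error and bounds it by $4$, so the total variation error adds at most $4/\lambda$.
\end{proof}

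\section{Recovering Colorings}

\subsection{Dense Graphs}

We prove Theorem~\ref{thm:dense}. After complementing its input, $\A$ certifies that an $n$-vertex graph has no partition into at most $1000\,q\log n$ cliques. Every graph has a partition into $n$ cliques, so $k=n/q$ must exceed $1000\log n$.

The idea is that the repair must delete many clique edges at some vertex $v$. The forecasts at $v$ then put enough weight on its clique for a weighted version of the common-neighbor test of~\cite{KVWX} to find it.

\subsubsection{The algorithm}

Choose $\lceil5\log n\rceil$ disjoint blocks of $5n$ vertices. Split each block into a set $V_1$ of size $4n$ and a set $V_2$ of size $n$. By Chernoff and union bounds, the following hold in all blocks with probability $1-o(1)$:
\begin{itemize}
\item[(G1)] Every class has at least $2k$ vertices in $V_1$ and at least $k/2$ vertices in $V_2$.
\item[(G2)] No vertex of the graph outside a class is adjacent to all vertices of that class in $V_2$.
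\end{itemize}
Let $G_{ij}\in\{\pm1\}$ indicate adjacency. Each block is processed separately, in rounds. As long as at least $n$ vertices remain in $V_1$, do the following.
\begin{enumerate}
\item Let $y$ be the graph induced on the first $n$ remaining vertices of $V_1$. For each of these vertices $v$, let $E_v$ be the set of pairs $vi$ in this graph's vertex set with $i>v$. Apply Lemma~\ref{lem:main} with $p=1/2$, $I=[0,1]$, $\delta=n^{-2}$ and one bet for each $v$. Writing $u=\pi-1/2$, the bet for $v$ is $\exp(-u(y-\pi)-u^2/8)$ on $E_v$ and $1$ elsewhere.
\item Define weights $w^v_i=|u_{vi}|+|\nu_{vi}-1/2|$ for $vi\in E_v$, and $w^v_i=0$ for all other $i\in V_1$. Form a graph $\Gamma_v$ on the remaining vertices of $V_2$ by joining $j$ and $j'$ when
\begin{equation}\label{eq:score}
\sum_{i\in V_1}w^v_iG_{ij}G_{ij'}>4\|w^v\|\sqrt{\log n}.
\end{equation}
\item For every connected component of any $\Gamma_v$ that is a maximal clique of the input graph on $V_2$, output the component together with all its common neighbors. Remove these vertices from the block. If there is no such component, stop.
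\end{enumerate}

For the analysis, fix labels satisfying (G1). The \emph{ideal process} knows the labels. It replaces step 3 by removing each remaining class whose vertices in $V_2$ induce a connected subgraph of some $\Gamma_v$, and it stops if there is none. It runs for at most $q<n$ rounds.

\subsubsection{The test is accurate}

\begin{lemma}\label{lem:score}
With probability $1-O(n^{-4})$, the following holds in every round of the ideal process in a given block, for every $v$ and all remaining $j\ne j'$ in $V_2$. The left side of~\eqref{eq:score} is within $4\|w^v\|\sqrt{\log n}$ of the total $w^v$-weight of the class of $j$ if $j$ and $j'$ share a class, and within that distance of $0$ otherwise.
\end{lemma}

\begin{proof}
Fix $j,j'$, and modify the ideal process so that their classes are never removed. The modified process never uses the edges between $\{j,j'\}$ and $V_1$. So its weight vectors, of which there are at most $n^2$, are independent of these edges. The products $G_{ij}G_{ij'}$ equal $1$ when $i,j,j'$ share a class, and are independent fair signs for all other $i$. By Hoeffding's inequality, the claim fails for a given weight vector with probability at most $2n^{-8}$.

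The two processes produce the same weight vectors up to and including the round in which the ideal process first removes $j$ or $j'$. A union bound over the weight vectors and the pairs $j,j'$ completes the proof.
\end{proof}

On this event, no $\Gamma_v$ has an edge between different classes. By (G2), a component is then a maximal clique exactly when it is a whole class within $V_2$, and its common neighbors are the rest of that class. So the algorithm agrees with the ideal process.

\subsubsection{Every round makes progress}

\begin{lemma}\label{lem:progress}
With probability $1-O(1/n)$, every round of the ideal process in a given block removes a class.
\end{lemma}

\begin{proof}
In a given round, let $a_v$ be the total $w^v$-weight of the class of $v$, and let $b_v=\sum_{e\in E_v}u_e^2$. Let $E_v'\subseteq E_v$ consist of the pairs that join different classes. Call $v$ \emph{lucky} if
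\[ \sum_{e\in E_v'}u_e(y_e-1/2)>b_v/8+3\log n. \]

We first bound the number of lucky vertices. For each possible set $J\subseteq[q]$ of remaining classes, draw in advance independent coins to be used if a round starts with $J$. This does not change the process, since no set occurs twice. Fix $J$ and a set $P$ of $q$ vertices in the corresponding round. The sets $E'_v$ are disjoint and their entries are independent fair bits. So the product of $\exp(u_e(y_e-1/2)-u_e^2/8)$ over $e\in\bigcup_{v\in P}E_v'$ has mean at most $1$, and all vertices of $P$ are lucky with probability at most $n^{-3q}$. By a union bound over $J$ and $P$, every round has fewer than $q$ lucky vertices, except with probability $(2/n^2)^q$.

Next, condition on the input graph and on the earlier rounds. The current $y$ is then a fixed string, and the coins are fresh. Let $D_v$ count the edges of $E_v\setminus E_v'$ that are absent from $W$. We claim that with probability $1-O(n^{-2})$, the certified statement holds for $W$, we have $H\le4+2\log n$, and for every $v$,
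\begin{equation}\label{eq:round}
\tfrac78b_v\le\sum_{e\in E_v}u_e(y_e-1/2)+3\log n,\qquad D_v\le4a_v+3\log n.
\end{equation}
The first two assertions are (i) and (ii) of Lemma~\ref{lem:main}. The first inequality in~\eqref{eq:round} says that the product for the bet of $v$ is at most $n^3$, so it follows from (iii) and Markov's inequality. For the second, \eqref{eq:g} shows that the edge $vi$ is deleted with conditional probability at most $2w^v_i$. Hence $\E e^{D_v-4a_v}\le1$, and we apply Markov's inequality again.

Suppose that $a_v<200\log n$ for every $v$ that is not lucky. Each such $v$ then loses at most $803\log n$ edges to later vertices of its class. Greedy coloring in reverse order splits these vertices of each class into at most $803\log n+1$ cliques of $W$. Adding the lucky vertices as singletons gives a partition of $W$ into fewer than $1000\,q\log n$ cliques, a contradiction.

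So some $v$ is not lucky and has $a_v\ge200\log n$. For this vertex, \eqref{eq:round} gives $\frac34b_v\le\frac12a_v+6\log n$. Since $(\nu_e-1/2)^2\le2h_e^2$,
\[ \|w^v\|^2\le2b_v+4H\le\tfrac43a_v+24\log n+16\le2a_v. \]
The threshold in~\eqref{eq:score} is therefore at most $4\sqrt{2a_v\log n}\le0.4\,a_v$. By Lemma~\ref{lem:score}, the class of $v$ induces a complete subgraph of $\Gamma_v$, and it is removed.
\end{proof}

\subsubsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
By Lemma~\ref{lem:progress}, with probability $1-o(1)$ the ideal process in a block continues until fewer than $n$ vertices remain in $V_1$. By (G1), it has then removed more than $q/2$ classes.

Now let the labels be random again. The law of the ideal process is invariant under permutations of $[q]$, so each label is removed in a given block with probability at least $1/3$. Different blocks are independent. Hence the probability that some label is missed in all blocks is at most $q(2/3)^{5\log n}=o(1)$. With probability $1-o(1)$ the algorithm agrees with the ideal process in every block, and so it outputs exactly the planted classes.
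\end{proof}

\subsection{Sparse Graphs}

We repair a nearly proper coloring with three extra colors, as in proofs of concentration of the chromatic number~\cite{SS,Luc}.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $p=d/n$ and $N=\binom n2$. Modify $\A$ so that it outputs NO only if, in addition, the graph has at most $pN+n^{2/3}$ edges and has no subgraph of minimum degree at least $3$ on at most $1000$ vertices. For large $n$ the success probability is at least $1/3$, so we may take $L<2.1$.

Given the labels, the input has law $\PP_x$ with $x=-\frac{pq}{q-1}X$, and $\|x\|_\infty\le p$. We use the estimator of Proposition~\ref{prop:mse} with $B=1$. Its squared error is always $O(p^2N)$, so we may restrict to labelings with all class sizes $n/q\pm n^{2/3}$. For these we can take $R^2=(1+o(1))p^2N/(q-1)=(1+o(1))\|x\|^2$, and then $\zeta=o(1)$. Let $M$ be the number of edges of $W$ whose endpoints have the same label. Since $\ip{x}{W}=\frac p{q-1}(|W|-qM)$ and $\sum_ex_e=o(pN)$,
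\[ \rho=\frac{\E|W|-q\,\E M}{(1+o(1))\,pN}+o(1). \]
By (i), $\E|W|\le(1+o(1))pN$. So it suffices to show that $\E M=\Omega(n)$. Then $\rho\le1-\Omega(1)$, and we conclude as in the proof of Theorem~\ref{thm:ratio}.

By~\eqref{eq:mean}, $\Pr(W_e=1\mid\text{past})\le\nu_e+2p$. The edges of $W$ with $\nu_e\le4p$ are thus stochastically dominated by $G(n,6d/n)$. A standard first moment bound gives a constant $\kappa=\kappa(d)>0$ such that, with probability $1-o(1)$, every set of $s\le\kappa n$ vertices spans at most $5s/4$ of these edges. When $\nu_e>4p$ we have $\nu_e+2p\le6(\sqrt{\nu_e}-\sqrt p)^2\le12h_e^2$. So the expected number of other edges of $W$ is at most $48L<101$.

With probability at least $1/2$, therefore, the sparsity bound holds, there are at most $250$ other edges, and $W$ satisfies everything that the modified $\A$ certifies. On this event, a subgraph of minimum degree at least $3$ on $s\le\kappa n$ vertices would have $3s/2\le5s/4+250$. This forces $s\le1000$, which has been excluded. Hence every set of at most $\kappa n$ vertices induces a $3$-colorable subgraph of $W$.

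If $M\le\kappa n$, we could pick one endpoint of each monochromatic edge and recolor these vertices with three new colors. That would be a proper $(q+3)$-coloring of $W$, which is impossible. So $\E M\ge\kappa n/2$.
\end{proof}

\section{The Converse Direction}

\subsection{A Separation}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
If $\lambda\ge3\sqrt{n\log n}$, each of the first $n$ coordinates of $\lambda x+Z$ has the wrong sign with probability at most $n^{-9/4}$. So their signs determine $v$, and hence $x$.

For the second claim, given a tensor $Z$, draw $z\sim\mathcal N(0,I_n)$. Output NO if $\|z\|\le2\sqrt n$ and the assumed algorithm outputs NO on $(z,Z)$. With success probability $1/2-o(1)$, this certifies $\max_v\ip{v^{\otimes3}}{Z}\le\sqrt2\,n^{3/4-\epsilon}+2\sqrt n$. Now apply Theorem~\ref{thm:gauss}.
\end{proof}

\subsection{Prediction and Concentration}

Apply Lemma~\ref{lem:main} to a fixed string $y\in\{0,1\}^N$, with $I=[0,1]$ and $\delta=1/(4N)$. Let $s_i=1$ if $\pi_i\ge\nu_i$, and $s_i=-1$ otherwise. This guess is made before $y_i$ is read. Use the bet $\exp(-\eta s(w-\nu)-\eta^2\nu)$, where $\eta=\min\{1,(pN)^{-1/2}\}$.

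Moving a bit is monotone, so $|y_i-W_i|=s_i(y_i-W_i)$. Thus
\[ \|y-W\|_1=\ip{s}{y-p}-\ip{s}{W-\nu}-\ip{s}{\nu-p}. \]
By~\eqref{eq:jensen}, $-\E\ip{s}{W-\nu}\le(\log4)/\eta+\eta\,\E\sum_i\nu_i$. By~\eqref{eq:nu}, $\E\|\nu-p\|_1\le\sqrt{32pNL}+8L$. Writing $\mathrm{gain}(y)=\E\ip{s}{y-p}$, we obtain
\begin{equation}\label{eq:gain}
\E\|y-W\|_1\le\mathrm{gain}(y)+C(\sqrt{pNL}+L)\qquad\text{for every }y.
\end{equation}

When $y\sim\QQ$, the sum $\ip{s}{y-p}$ is a martingale. Each increment has conditional variance at most $p$, and lies in an interval of length $1$ determined by the past. The usual bounds on its moment generating function pass to $\mathrm{gain}(y)$ by Jensen's inequality. So the inequalities of Hoeffding and Bernstein give
\begin{equation}\label{eq:tail}
\Pr_{y\sim\QQ}(\mathrm{gain}(y)>t)\le\min\big\{e^{-2t^2/N},\ e^{-t^2/(2pN+t)}\big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
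Fix $y$. By Markov's inequality, $\|y-W\|_1\le\E\|y-W\|_1+1$ with probability at least $1/(N+1)$. With probability at least $1/(4N)$ the event in (i) also holds, and then a call to $\A$ on $W$ returns NO with probability at least $\alpha/(96N)$. Repeat $\mathrm{poly}(N,1/\alpha)$ times and return the closest string on which $\A$ answered NO. The claim follows from~\eqref{eq:gain} and~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
(a) Regret is always at most $2N$, so we may assume $L\le N$. Take $p=1/2$ and rewrite $y$ and $W$ with entries $\pm1$. Then~\eqref{eq:gain} becomes $\E\|y-W\|_1\le\E\ip{s}{y}+C\sqrt{NL}$. For every $x\in K$, conclusion (i) gives
\[ \ip{x}{y}\le\E\ip{x}{W}+\E\|y-W\|_1\le c+1+\E\ip{s}{y}+C\sqrt{NL}. \]
A soundness error smaller than $\alpha/(96N)$ does not affect this use of (i).

(b) Run the predictor on $y$ a total of $O(N^2)$ times, to estimate $\E\ip{s}{y}$ within $\sqrt N$ with failure probability at most $2^{-N}$. Output NO if the estimate is at most $3\sqrt N$. If the estimate is accurate, this output implies $\sup_{x\in K}\ip{x}{y}\le c+4\sqrt N$. The argument for~\eqref{eq:tail} applies to any predictor, and shows that $\E\ip{s}{y}\le2\sqrt N$ for at least a $1-e^{-2}$ fraction of the strings $y$. So the success probability is at least $1-e^{-2}-2^{-N}\ge1/2$.
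\end{proof}

\begin{thebibliography}{BBKMW21}

\bibitem[AMX26]{AMX} P.~Anderson, P.~Manohar, and J.~Xu. Certifiable near-optimality: A simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367, 2026.

\bibitem[BBKMW21]{BBKMW} A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In \emph{COLT}, 2021.

\bibitem[BEMN25]{BEMN} S.~Beigi, O.~Etesami, M.~Mahmoody, and A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. 2025.

\bibitem[BJ23]{BJ} G.~Bresler and T.~Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. In \emph{COLT}, 2023.

\bibitem[CJ13]{CJ} V.~Chandrasekaran and M.~I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS}, 110(13), 2013.

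\bibitem[Cov65]{Cov} T.~M. Cover. Behavior of sequential predictors of binary sequences. In \emph{Fourth Prague Conference on Information Theory}, 1965.

\bibitem[EMM20]{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020.

\bibitem[Fos99]{Fos} D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[HKP$^+$17]{HKP} S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer. The power of sum-of-squares for detecting hidden structures. In \emph{FOCS}, 2017.

\bibitem[HS24]{HS} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. In \emph{STOC}, 2024.

\bibitem[KL18]{KL} P.~K. Kothari and R.~Livni. Improper learning by refuting. In \emph{ITCS}, 2018.

\bibitem[KVWX23]{KVWX} P.~K. Kothari, S.~S. Vempala, A.~S. Wein, and J.~Xu. Is planted coloring easier than planted clique? In \emph{COLT}, 2023. arXiv:2303.00252.

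\bibitem[{\L}uc91]{Luc} T.~{\L}uczak. A note on the sharp concentration of the chromatic number of random graphs. \emph{Combinatorica}, 11, 1991.

\bibitem[Mar86]{Mar} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 1986.

\bibitem[MM19]{MM} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? In \emph{ALT}, 2019.

\bibitem[RSS12]{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[SS87]{SS} E.~Shamir and J.~Spencer. Sharp concentration of the chromatic number on random graphs $G_{n,p}$. \emph{Combinatorica}, 7, 1987.

\bibitem[Vad17]{Vad} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\bibitem[VTS05]{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\end{thebibliography}

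\end{document}
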